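# Two dichotomies for the generalized minimum spanning tree problem on minor-closed classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized minimum spanning tree (GMST) problem, which is known to be NP-hard on trees. We determine how far this result can be strengthened by confining one of two graphs to a minor-closed class.

Suppose first that the input graph is a forest and that the global graph, obtained by contracting the clusters, lies in the class. If the class omits an apex graph, the problem is polynomial and has a linear formulation of polynomial size. Otherwise it is NP-hard and has no such formulation. For forests with a planar global graph we give an explicit integral formulation. For forests with $n$ nodes and a global graph of large fixed Euler genus $g$, the optimal size of a formulation is $n^{\Theta(g)}$ in the worst case.

Suppose next that the input graph lies in the class and the clusters are arbitrary. The problem is then polynomial if the class omits a member of each of four explicit families, and NP-hard otherwise. Linear formulations of polynomial size exist exactly when the class omits a subdivided star.

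*Keywords:* Generalized minimum spanning tree problem; Graph minors; Extended formulations; Lower bounds

## 1. Introduction

We study the generalized minimum spanning tree (GMST) problem. Its input is a graph with edge costs whose nodes are partitioned into clusters, and it asks for a cheapest tree with exactly one node in every cluster. Contracting the clusters gives the *global graph*.

The problem is due to Myung, Lee and Tcha [18]. The paper of Pop, Kern and Still [20] contains two contrasting facts about it. The problem is NP-hard when the input graph is a tree (their Theorem 1, from [19]). Yet once a spanning tree of the global graph is prescribed, the choice of nodes is described by an integral linear program (their Proposition 2). Their formulation therefore imposes integrality only on the global connections.

We find the exact limits of the first fact on minor-closed classes of global graphs and on minor-closed classes of input graphs. The hardness on trees persists for apex global graphs, but it does not persist for planar ones. In the planar case there is an analogue of the second fact, in which the sphere replaces the global tree and no integer variables remain. We do not classify all pairs of simultaneous restrictions on the two graphs.

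The feasibility version of the problem is known as Colorful Graph Motif. It is NP-complete on trees of maximum degree three [10] and on other very restricted trees, and it is polynomial on caterpillars [2]. Bonnet and Sikora [5] treat many structural parameters of the input graph. Fertin, Fradin and Komusiewicz [11] study a directed variant through the treewidth of its global graph. We know of no earlier classification in either of our two settings.

Related work includes the algorithm of Keil et al. [14] for stable sets in outerstring graphs, which also separates a planar instance along parts of the unknown solution. Our separation lemmas adapt arguments of Eppstein [9] and of Dujmović, Morin and Wood [6]; see also Le [16]. Viewing a fractional solution as a cover is an idea from coding theory [22], and Yousefi and Young [24] glue the triangles of a fractional triangulation.

## 2. Definitions and complexity of the GMST problem

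Let $G=(V,E)$ have $n$ nodes, clusters $V_1,\dots,V_m$ and rational edge costs $c_e$. Edges join different clusters. The global graph $G'$ has node set $K=\{1,\dots,m\}$, and $ij$ is an edge of $G'$ if some edge of $G$ joins $V_i$ to $V_j$. A *generalized spanning tree* is a tree of $G$ with exactly one node in each cluster. Solving the problem includes deciding whether one exists.

Let $P(G)$ be the convex hull of the edge incidence vectors $x$ of these trees. Its *extension complexity* $\operatorname{xc}P(G)$ is the least number of inequalities in a linear program whose feasible set maps affinely onto $P(G)$. This number does not increase on passing to a face or an affine image.

A graph is *apex* if it can be made planar by deleting at most one node.

**Theorem 1.** *Let $\mathcal H$ be a minor-closed class. Consider the instances in which $G$ is a forest and $G'\in\mathcal H$.*

*(a) If $\mathcal H$ omits some apex graph, then the problem is solvable in polynomial time and $\operatorname{xc}P(G)$ is polynomial in $n$.*

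*(b) Otherwise the problem is NP-hard, even on trees with clusters of at most two nodes and costs in $\{0,1\}$. Moreover, some trees have $\operatorname{xc}P(G)=2^{\Omega(\sqrt n)}$.*

**Theorem 2.** *If $G$ is a forest and $G'$ has Euler genus at most $g$, then the problem is solvable in time $n^{O(g+1)}$ and $\operatorname{xc}P(G)\le n^{O(g+1)}$. Conversely, there is a constant $\beta>0$ such that, for every sufficiently large $g$, there are arbitrarily large trees $G$ with $G'$ of Euler genus at most $g$ and $\operatorname{xc}P(G)\ge n^{\beta g}$.*

For the second dichotomy we define five families of graphs. Each graph consists of *hubs* and $k$ gadgets, and each gadget has its own nodes $a,b$ and, except in $\mathsf S_k$, $c$.

| Graph | Hubs | Edges of the $i$th gadget |
|---|---|---|
| $\mathsf S_k$ | $u$ | $ua,\ ab$ |
| $\mathsf A_k$ | $u$ | $ua,\ ab,\ bc$ |
| $\mathsf B_k$ | $u$ | $ua,\ ab,\ ac$ |
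| $\mathsf C_k$ | $u_0,\dots,u_k$ | $u_{i-1}a,\ ab,\ bu_i,\ u_{i-1}c,\ cu_i$ |
| $\mathsf D_k$ | $u_0,\dots,u_k$ | $u_{i-1}a,\ au_i,\ ab,\ u_{i-1}c,\ cu_i$ |

The subdivided star $\mathsf S_k$ is a minor of each of the other four graphs.

**Theorem 3.** *Let $\mathcal G$ be a minor-closed class. Consider the instances with $G\in\mathcal G$ and arbitrary clusters.*

*(a) If for some $k$ the class omits all of $\mathsf A_k,\mathsf B_k,\mathsf C_k,\mathsf D_k$, then the problem is solvable in time $n^{O(k^2)}$. Otherwise even feasibility is NP-complete.*

*(b) If the class omits some $\mathsf S_k$, then $\operatorname{xc}P(G)\le n^{O(k^2)}$. Otherwise some instances have $\operatorname{xc}P(G)=2^{\Omega(\sqrt n)}$.*

Running times omit a factor polynomial in the encoding length of the costs. We prove the lower bounds now and the matching upper bounds in Sections 4 and 5.

**Proof of Theorem 1(b).** We use the usual reduction from satisfiability. Take a CNF formula with at most three literals per clause and a connected planar incidence graph. Each variable $v$ gets a cluster $\{v^0,v^1\}$. Each clause gets a cluster with one node per literal, adjacent only to the node $v^0$ or $v^1$ that makes this literal true. Add a singleton cluster $\{r\}$ adjacent to all nodes $v^0,v^1$.

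Then $G$ is a tree and $G'$ is apex. The coordinates $x_{rv^1}$ project $P(G)$ onto the convex hull of the satisfying assignments.

Use the clauses $u\vee v$ for the edges $uv$ of a connected planar graph, with cost 1 on the edges $rv^1$ and cost 0 elsewhere. This gives planar vertex cover, which is NP-hard [12].

Alternatively, for each edge $e=uv$ of the $t\times t$ grid, use a new variable $e$ and the clauses $\bar e\vee u$, $\bar e\vee v$, $e\vee\bar u\vee\bar v$. The incidence graph is planar and $n=O(t^2)$. The projection is the correlation polytope of the grid, whose extension complexity is $2^{\Omega(t)}$ [1]. $\square$

The same formulas show that forests cannot be replaced by series-parallel graphs in Theorem 1(a), even for planar $G'$. Delete $r$, and choose a spanning tree on the variables whose edges join variables that share a clause. For each of its edges $uv$, add a singleton cluster adjacent to $u^0,u^1,v^0,v^1$. It can be drawn beside the shared clause, since any two of at most three literals are consecutive around that clause. For each $v$, add a singleton cluster $\{r_v\}$ adjacent to $v^0,v^1$. Now $G'$ is planar, every block of $G$ is an edge or a graph $K_{2,d}$, and $x_{r_vv^1}$ takes the role of $x_{rv^1}$.

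The lower bound in Theorem 2 uses the following result of Kothari, Meka and Raghavendra [15, Theorem 1.7]. For $f\ge0$ on $\{0,1\}^s$, let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ variables each. There are constants $\beta_1,\beta_2>0$ and functions $\gamma_b:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. If $f$ has mean 1 and $b\ge\beta_2\log s$, then the matrix

$$M(\ell,\ell')=f\big(\gamma_b(\ell_1,\ell'_1),\dots,\gamma_b(\ell_s,\ell'_s)\big)$$

has nonnegative rank at least $2^{\beta_1b(\deg_+(f+1/s)-8\deg f)}$.

**Proof of the lower bound in Theorem 2.** Let $h$ be the largest even number with $s=3h/2\le g$, and let $H$ be a cubic expander with $h$ nodes and $s$ edges. For an absolute constant $\varepsilon>0$, deleting at most $\varepsilon h$ edges of $H$ leaves a component with more than $h/2$ nodes.

Prescribe a parity at each node so that the sum of the parities is odd. For $\xi\in\{0,1\}^{E(H)}$, let $\nu(\xi)\ge1$ count the nodes at which the sum of $\xi$ over the incident edges has the wrong parity. Then $f=(\nu-1)/(h/2-1)$ is nonnegative, has mean 1 and has degree 3.

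The standard argument for parity constraints (cf. [13]) gives $\deg_+(f+1/s)>\varepsilon h$, as follows. For a set $I$ of at most $\varepsilon h$ edges, choose a node $u$ in the large component of $H-I$. Choose $\xi$ uniformly among the vectors that are wrong only at $u$, and let $\mu_I$ be the distribution of $\xi|_I$. Flipping $\xi$ along a path in $H-I$ shows that $\mu_I$ does not depend on $u$.

The distributions $\mu_I$ are therefore consistent under restriction. They define a linear functional that is nonnegative on nonnegative functions of at most $\varepsilon h$ variables. It maps $1$ to $1$ and $\nu$ to $0$. It is negative on $f+1/s$, which is a positive multiple of $\nu-\theta$ for some $\theta>0$. This proves the bound on $\deg_+$.

Now put $B=2^b$ and identify $\{0,1\}^b$ with the labels $0,\dots,B-1$. For each node $u$ of $H$, take a cluster $U_u$ with one node for each labelling of the three edges at $u$. Join all these nodes to a singleton cluster $\{r\}$. For each edge $e=uu'$, with a fixed order of its ends, take clusters $W^e_1,\dots,W^e_{B-1}$ and attach paths of new nodes as follows.

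- A node of $U_u$ that gives $e$ the label $t$ gets a path through $W^e_1,\dots,W^e_t$.
- A node of $U_{u'}$ that gives $e$ the label $t'$ gets a path through $W^e_{B-1},\dots,W^e_{t'+1}$.

Then $G$ is a tree with $n\le5h2^{4b}$. The graph $G'$ is a subdivision of $H$ together with $h$ edges at the cluster $\{r\}$. Its cycle space has dimension $s$, so its Euler genus is at most $g$.

A generalized spanning tree must reach every $W^e_j$, so its labels satisfy $t\ge t'$ on each edge $e$. These inequalities are linear in $x$. The face on which they are all tight has exactly one vertex for each labelling $\ell$ of $E(H)$.

For fixed $\ell'$, the entry $M(\ell,\ell')$ is a constant plus one term for each node $u$, and this term depends only on the node chosen in $U_u$. So each column of $M$ is a nonnegative affine function on the face. By the factorization theorem [23],

$$\operatorname{xc}P(G)+1\ \ge\ 2^{\beta_1b(\varepsilon h-24)}.$$

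For large $g$ and $b\to\infty$, this gives $\operatorname{xc}P(G)\ge n^{\beta g}$ with an absolute constant $\beta>0$. $\square$

**Proof of the lower bounds in Theorem 3.** Each family increases in the minor order. So if the hypothesis of (a) fails, $\mathcal G$ contains one of the four families entirely.

Take an instance of three-dimensional matching [12] with three ground sets of size $N$ and with $k$ triples that cover all elements. Each hub is a singleton cluster, each element is a cluster, and each triple gets a gadget.

In $\mathsf A_k$ and $\mathsf B_k$, put $a,b,c$ into the clusters of the first, second and third element of the triple. A generalized spanning tree contains $N$ nodes of each of the three kinds, and it contains $b$ or $c$ only if it contains the corresponding $a$. It therefore consists of $N$ complete gadgets, which form a perfect matching. The converse is clear. These two cases are close to reductions in [2].

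In $\mathsf C_{2k}$ and $\mathsf D_{2k}$, turn $k$ of the gadgets into pendant paths by deleting one edge of each and contracting its path through $c$. Thus $\mathcal G$ contains $\mathsf C_k$, respectively $\mathsf D_k$, with an additional path $u_0c'd$ for each gadget. Make $\{c,c'\}$ a cluster, and put $a,b,d$ into the clusters of the three elements.

If a generalized spanning tree contains $d$, it contains $c'$ and hence not $c$. It must then contain $a$ to connect the two hubs of the gadget. In both graphs, it contains $b$ only if it contains $a$ or $c$. More precisely, in $\mathsf C_k$ the absence of $c$ forces $b$ as well, and in $\mathsf D_k$ the presence of $b$ forces $a$. By counting, the selected nodes $a,b,d$ lie in the same $N$ gadgets, which form a perfect matching. Conversely, given a perfect matching, select $a,b,c',d$ for its triples and $c$ for all other triples.

For (b), use $\mathsf S_k$ with one gadget for each edge of $K_{2N}$, and put $a,b$ into clusters representing the two ends of that edge. The face on which all the valid inequalities $x_{ab}\le x_{ua}$ are tight is a copy of the perfect matching polytope. Its extension complexity is $2^{\Omega(N)}$ [21], and $n=O(N^2)$. $\square$

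## 3. A linear programming formulation for planar global graphs

Let $m\ge4$ and let $G'$ be planar. Extend $G'$ to a triangulation $\Delta$ of the sphere with node set $K$.

We use a variable $z_a$ for every node $a$. For every edge $ij$ of $\Delta$, we use a variable $x_{ab}$ for each *pair* $a\in V_i$, $b\in V_j$, whether or not $ab\in E$. For every face $ijl$, we use a variable $w_{abc}\ge0$ for each *triple* $a\in V_i$, $b\in V_j$, $c\in V_l$. Pairs and triples are unordered. The constraints are

$$\sum_{a\in V_i}z_a=1\qquad\forall i\in K,\tag{1}$$

$$\sum_{b\in V_j}x_{ab}=z_a\qquad\forall ij\in E(\Delta),\ a\in V_i,\tag{2}$$

$$\sum_{c\in V_l}w_{abc}=x_{ab}\qquad\forall\text{ faces }ijl,\ a\in V_i,\ b\in V_j,\tag{3}$$

$$\sum_{e\in E}x_e=m-1.\tag{4}$$

Constraints (2) and (3) are imposed for every order of the indices. If clusters have at most $q$ nodes, there are $O(mq^3)$ variables.

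An integer solution of (1)–(3) is a *selection* of one node from each cluster. When $G$ is a forest, a selection induces at most $m-1$ edges, with equality exactly when it induces a generalized spanning tree.

**Proposition 4.** *If $G$ is a forest, then the polytope (1)–(4) is integral.*

**Proof.** Consider a solution of (1)–(3) with $x(E)\ge m-1$ whose coordinates are multiples of $1/N$. We show by induction on $N$ that it is an average of $N$ selections. If (4) holds, each of these selections induces exactly $m-1$ edges, and the proposition follows. The case $N=1$ is trivial.

Take $Nw_{abc}$ triangles, called *tiles*, labelled with each triple $abc$. There are $N$ tiles over each face. By (3), each of the two faces on an edge $ij$ has exactly $Nx_{ab}$ tiles containing the pair $ab$. Choose a bijection between these two sets and glue corresponding tiles along $ab$. Doing so for all pairs gives a closed surface $\Sigma$, possibly disconnected.

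For $a\in V_i$, passing from a tile to the next one clockwise around $i$ permutes the tiles that contain $a$. The cycles of this permutation are the vertices of $\Sigma$ labelled $a$. We choose the bijections so that there are many cycles.

Root each component of $G$, and choose the bijections for all pairs outside $E$ arbitrarily. Then treat the nonroot nodes, children before parents. When we reach a node $a$ with parent $b$, all bijections for pairs containing $a$ have been chosen except the one for $ab$.

At this point the partial permutation at $a$ consists of cycles and $Nx_{ab}$ paths. Each path starts at a tile containing $ab$ on one side of the corresponding edge of $\Delta$, and ends at such a tile on the other side. Choose the bijection for $ab$ so that each path closes into its own cycle. No later choice involves $a$, so at least $Nx_{ab}$ vertices of $\Sigma$ are labelled $a$.

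This accounts for $Nx(E)$ vertices. There is at least one more. Indeed, take a node $a$ with $z_a>0$ whose proper ancestors all have $z=0$. It contributed nothing to the count, but it labels a vertex. Since $\Delta$ has $3m-6$ edges and $2m-4$ faces, the Euler characteristic satisfies

$$\chi(\Sigma)\ \ge\ N(m-1)+1-N(3m-6)+N(2m-4)\ =\ N+1.$$

A component of $\Sigma$ has the same number of tiles over every face; call this number its degree. The degrees sum to $N$, and each component has Euler characteristic at most 2. If every degree were at least 2, we would have $\chi(\Sigma)\le N$. Hence some component has degree 1, and its labels form a selection.

This selection induces at most $m-1$ edges. Remove its tiles and divide the remaining multiplicities by $N-1$. The result satisfies (1)–(3) and $x(E)\ge m-1$, so the induction hypothesis applies. $\square$

The following example shows that Proposition 4 fails for every triangulation $\Delta$ of every other closed connected surface.

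Over $\mathbb Z_2$, the face boundaries span a subspace of codimension $2-\chi(\Delta)>0$ in the cycle space. So there are values $\epsilon_{ij}\in\mathbb Z_2$ that sum to 0 around every face and to 1 around some cycle. Let $V_i=\{(i,0),(i,1)\}$. The pairs $(i,s)(j,s+\epsilon_{ij})$ form a connected graph on $2m$ nodes, with two triangles over each face. Give the value $1/2$ to all these nodes, pairs and triangles, and the value 0 to all other variables.

Let $G$ be a spanning tree of this graph with the edge at one leaf $a$ deleted. It has $2m-2$ edges, so (1)–(4) hold. But $z_a=1/2$, although no generalized spanning tree contains the isolated node $a$.

## 4. A solution procedure for global graphs without an apex minor

In a rooted tree $T$, a *root path* is a path that starts at the root, and $T_v$ denotes the subtree below and including $v$. Call a connected graph *$\rho$-decomposable* if, for every rooted spanning tree, it has a tree decomposition in which each bag is contained in a union of at most $\rho$ root paths.

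We may then assume that each bag equals such a union. To achieve this, add to each bag the root and all ancestors of its nodes. The bags that now contain a nonroot node $v$ are those that met the connected set $T_v$, so they still form a subtree.

**Lemma 5.** *A connected graph of Euler genus at most $g$ is $(2g+3)$-decomposable.*

**Proof.** Let $T$ be a rooted spanning tree. Take a cellular embedding of Euler genus at most $g$. Add edges, allowing loops and parallel edges, until every face has length at most three. The duals of the edges outside $T$ connect all faces, so they contain a spanning tree $D$ of the dual graph. By Euler's formula, at most $g$ edges belong neither to $T$ nor to $D$. Call them *leftover* edges.

The decomposition is indexed by $D$. The bag of a face consists of the root paths to its nodes and to the ends of all leftover edges. Every edge is contained in a bag.

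A node $v$ lies in all bags if it is the root or if $T_v$ contains an end of a leftover edge. Otherwise it lies exactly in the bags of the faces incident with $T_v$. Walk once around the boundary of a thin neighbourhood of $T_v$. This closed walk visits exactly those faces. It crosses the parent edge of $v$ once, and all its other steps are edges of $D$. So those faces are connected in $D$. $\square$

We now use the structure theorem of Dvořák and Thomas [7, Theorem 12]; see also [6]. For every apex graph $A$ there is an $h$ such that every graph without an $A$ minor is obtained by clique-sums from graphs $J$ of the following form.

- Deleting at most $h$ nodes of $J$, the *apices*, leaves a union of a graph $J_0$ and at most $h$ disjoint graphs, the *vortices*.
- The graph $J_0$ is drawn in a surface of Euler genus at most $h$.
- The vortices correspond to disjoint closed discs. A disc meets the drawing exactly in the nodes $b_1,\dots,b_t$ that its vortex shares with $J_0$, and these *boundary nodes* lie in this order on its boundary.
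- That vortex has a path decomposition $B_1,\dots,B_t$ with $b_j\in B_j$ and $|B_j|\le h$.
- No apex is adjacent to an *inner node*, that is, a node of $J_0$ outside the vortices.

**Lemma 6.** *For every apex graph $A$ there is a $\rho$ such that every connected graph without an $A$ minor is $\rho$-decomposable.*

**Proof.** First consider one graph $J$ as above, with a rooted spanning tree $F$. Form a graph $\Gamma$ from $J_0$ by drawing in each disc the path $b_1\cdots b_t$ and a centre adjacent to all the $b_j$. Add a node $o$ adjacent to all centres, and also to the root of $F$ if that root is inner. The Euler genus of $\Gamma$ is at most $3h+2$.

Take the spanning tree of $\Gamma$, rooted at $o$, that consists of the edges at $o$, the edges at the centres, and the parent edges in $F$ of the inner nodes. These parent edges belong to $J_0$, since inner nodes are not adjacent to apices. Apart from new nodes, each root path of this tree lies in a root path of $F$ and contains at most one boundary node.

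Apply Lemma 5 to $\Gamma$. In every bag, delete the new nodes, replace each $b_j$ by $B_j$, and add all apices. For any node of a vortex, the $b_j$ whose sets $B_j$ contain it form a path in $\Gamma$. We therefore obtain a tree decomposition of $J$. Each bag is covered by $\rho_0=(6h+7)(h+1)+h$ root paths of $F$.

Now let $T$ be a rooted spanning tree of a graph $H$ without an $A$ minor. Restore the edges deleted in the clique-sums. For each summand $J$, the neighbourhood of every component of $H-V(J)$ is then a clique of $J$.

If a node of $J$ has a proper $T$-ancestor in $J$, it is adjacent to the nearest one, which we take as its parent. The remaining nodes of $J$ are pairwise adjacent: either the root of $T$ is the only one, or they all have a neighbour in the component of $H-V(J)$ containing that root. Make one of them the parent of the others.

This gives a rooted spanning tree of $J$, each of whose root paths lies in a root path of $T$ together with one fixed node. So $J$ has a tree decomposition whose bags are covered by $\rho_0+1$ root paths of $T$. Every clique lies in a bag, so these decompositions can be joined along the clique-sums. $\square$

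The decomposition depends on the unknown optimal tree. When $G$ is a forest, however, a root path of that tree is determined by its two ends, so all possible bags can be enumerated.

**Proposition 7.** *If $G$ is a forest and $G'$ is connected and $\rho$-decomposable, then the problem is solvable in time $n^{O(\rho)}$ and $\operatorname{xc}P(G)\le n^{O(\rho)}$.*

**Proof.** A *partial tree* is a tree $S$ of $G$ with at most one node in each cluster. Let $K(S)$ be the set of clusters that it meets. A *skeleton* is a partial tree that is the union of at most $\rho$ paths starting at one node of $V_1$. There are at most $n^{\rho+1}$ skeletons.

A *state* $(S,C)$ consists of a skeleton $S$ and a component $C$ of $G'-K(S)$. Let $N(C)$ be the set of neighbours of $C$ in $G'$. A *move* at this state chooses a skeleton $S'$ such that $S\cup S'$ is a partial tree and

$$K(S')\cap C\ne\emptyset,\qquad N(C)\subseteq K(S')\subseteq K(S)\cup C.\tag{5}$$

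The move buys the edges of $S'$ outside $S$. It opens the pair $(S',C')$ for each component $C'$ of $G'[C]-K(S')$. By (5), these pairs are states with $|C'|<|C|$.

A *starting move* chooses $r\in V_1$ and opens $(\{r\},C)$ for each component $C$ of $G'-1$. A *run* consists of a starting move and one move at every opened state.

By induction on $|C|$, the edges bought from $(S,C)$ onwards extend $S$ to a partial tree with cluster set $K(S)\cup C$, and no edge is bought twice. Indeed, $S\cup S'$ is a partial tree, and the opened states attach trees to $S'$ in disjoint sets of new clusters. So every run buys a generalized spanning tree.

Conversely, let $T$ be a generalized spanning tree. Identify it with a spanning tree of $G'$ rooted at 1, and take a tree decomposition whose bags are unions of at most $\rho$ root paths. We construct a run in which every opened state $(S,C)$ has $S\subseteq T$ and some bag $B$ meets $C$ and contains $N(C)$. This holds initially, since every bag contains 1.

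The set $K(S)\cup C$ is closed under taking parents in $T$. Hence the part $S'$ of $T$ over $B\cap(K(S)\cup C)$ is a skeleton, and it satisfies (5). For each opened state $(S',C')$, the set $C'$ is disjoint from $B$ and $N(C')\subseteq B$. Among the bags that meet $C'$, the one nearest to $B$ therefore contains $N(C')$. The resulting run buys only edges of $T$, so it buys $T$.

A cheapest run is found by dynamic programming in order of increasing $|C|$. As in [17], this also gives a linear formulation. Take a variable $\lambda_\mu\ge0$ for each move $\mu$. Require that the starting moves have total value 1, and that the moves at each state have the same total value as the moves that open it. Let $x_e$ be the total value of the moves that buy $e$.

Every run gives a solution. Given any solution, generate a random run by choosing moves with probabilities proportional to $\lambda$. By induction on decreasing $|C|$, each move $\mu$ is used $\lambda_\mu$ times in expectation. Hence $x\in P(G)$. $\square$

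If $G'$ is disconnected, the instance is infeasible. Lemmas 5 and 6 and Proposition 7 thus complete the proofs of Theorems 1 and 2.

## 5. A solution procedure for graphs without the four minors

Assume that $G$ has none of $\mathsf A_k,\mathsf B_k,\mathsf C_k,\mathsf D_k$ as a minor. We treat its components separately, so we may assume that it is connected and that $n\ge3$.

A *limb* of a connected node set $Z$ is a connected set of at least three nodes that is disjoint from $Z$ and adjacent to $Z$. After $Z$ is contracted to a hub, each limb contains a gadget of $\mathsf A_k$ or $\mathsf B_k$. Hence

$$\text{no connected set has }2k\text{ disjoint limbs.}\tag{6}$$

**Lemma 8.** *One can find in polynomial time sets $X\subseteq W\subseteq V$, with $|X|=O(k^2)$, that have the following properties. The components of $G-W$ are called pieces.*

*(i) Every piece has at most two nodes.*

*(ii) The set $W\setminus X$ is partitioned into at most $|X|$ sequences $u_1,\dots,u_t$. Each is extended by distinct nodes $u_0,u_{t+1}\in X$ to a strand, whose consecutive pairs are called links. Every edge of $G[W]$ lies in $X$ or is a link. The neighbourhood of every piece is a subset of $X$, a single node, or a link. In the last case the piece is said to span the link.*

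*(iii) A link spanned by a two-node piece is spanned by no other piece.*

**Proof.** Take a maximal family of disjoint connected three-node sets, with union $Y$. The components of $G-Y$ have at most two nodes. Add each of them to an adjacent member of the family. This partitions $V$ into connected *blocks*, each containing exactly three nodes of $Y$. Let $H$ be the graph obtained by contracting the blocks.

By (6), no tree in $H$ has more than $2k$ leaves. A connected graph with $s\ge2$ nodes of degree other than two has a spanning tree with at least $s/4$ leaves [4]. So the set $Z$ of such nodes in $H$ has size $O(k)$. If $H$ is a cycle, let $Z$ consist of any one node.

The components of $H-Z$ are paths. At most $|Z|-1$ of them suffice to connect $Z$, and the others then give disjoint limbs. So there are $O(k)$ paths. Call the blocks in their interiors *inner*, and the remaining $O(k)$ blocks *outer*.

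Consider one of these paths that has an inner block. Let $L$ be the subgraph of $G$ induced by its blocks, with the two end blocks contracted to nodes $\alpha$ and $\omega$. Every $\alpha$–$\omega$ path in $L$ meets every inner block of $L$. Let $v_0=\alpha,v_1,\dots,v_p,v_{p+1}=\omega$ be the nodes that lie on all such paths, in order, and call $v_1,\dots,v_p$ *joints*.

Edges among the $v_i$ join consecutive ones. A component of $L-\{v_0,\dots,v_{p+1}\}$ is adjacent either to a single $v_i$, in which case we call it *pendant*, or to exactly two consecutive ones. Let $I_i$ be the union of the components adjacent to both $v_i$ and $v_{i+1}$. If $I_i\neq\emptyset$, Menger's theorem gives two internally disjoint $v_i$–$v_{i+1}$ paths with interiors in $I_i$, one of which may be an edge.

Call a pendant component *bad* if it has at least three nodes. Call $I_i$ *bad* if $i\in\{0,p\}$, or if $I_i$ has at least three nodes and contains an edge.

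Choose an $\alpha$–$\omega$ path in each graph $L$; its segments between consecutive $v_i$ can be chosen independently. Together with the outer blocks, these paths form a connected set in $G$. We apply (6) to sets of this form three times.

First, bad pendant components are limbs, so there are fewer than $2k$ of them. A block that meets a pendant component also meets the chosen path, so it contains the node to which that component is attached. Thus this node is a joint, and the component lies in one block.

Second, let $I_i$ be bad, with $0<i<p$. If $I_i$ is connected and $v_iv_{i+1}$ is an edge, then $I_i$ is a limb when the chosen path uses that edge. This happens fewer than $2k$ times in all.

In every other case there are internally disjoint $v_i$–$v_{i+1}$ paths $P,P'$ that both have interior nodes in $I_i$. If $I_i$ is disconnected, choose them in different components, with $P$ in a component that contains an edge. If one of the paths has at least two interior nodes, they contract to a gadget of $\mathsf C_k$. Otherwise one of their two interior nodes is adjacent to a third node of $I_i$, which gives a gadget of $\mathsf D_k$. Each kind of gadget occurs fewer than $k$ times in each $L$. So there are $O(k^2)$ bad sets $I_i$ in total.

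Third, suppose that $d_i$ blocks lie entirely in a bad set $I_i$. At most two further blocks meet $I_i$, namely those containing $v_i$ or $v_{i+1}$. If $d_i>0$, take internally disjoint $v_i$–$v_{i+1}$ paths $P,P'$ as above. Each of the $d_i$ blocks meets both paths, so it contains a *rung*, a path between them with no interior node on either.

Split the interior of $P'$ into $\lfloor d_i/3\rfloor$ subpaths, each containing at least three ends of rungs. Add to each subpath one of its rungs, without the end on $P$. These are disjoint limbs when the chosen path uses $P$. Hence $\sum\lfloor d_i/3\rfloor<2k$, where the sum is over all bad sets.

Let $R$ be the union of the outer blocks, the bad pendant components and the bad sets $I_i$. We have shown that $R$ meets $O(k^2)$ blocks. Let $X$ consist of $Y\cap R$, the joints to which bad pendant components are attached, and the joints $v_i,v_{i+1}$ of bad sets $I_i$. Then $|X|=O(k^2)$. Let $W$ consist of $X$ and all joints.

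The pieces are the components of $G[R\setminus Y]$, whose neighbours lie in $X$, together with the remaining pendant components and the components of the remaining sets $I_i$. The sequences in (ii) are the maximal runs of joints outside $X$. Since $v_1,v_p\in X$, each run is preceded and followed by a joint in $X$, and different runs have different predecessors. A set $I_i$ that is not bad has at most two nodes or has no edge. Properties (i)–(iii) follow. $\square$

**Proof of the upper bounds in Theorem 3.** Trees that avoid $W$ have at most two nodes and can be listed. Let $T$ be any other tree in $G$.

Call a piece *fixed* if all its neighbours lie in $X$ and $T$ joins two nodes of $X$ through it. Let $F$ consist of the edges of $T$ inside $X$ and the edges of $T$ incident with fixed pieces. Since $T$ is acyclic, $|F|=O(|X|)$. Let $J$ be the set of links whose ends are joined in $T$ by an edge or through a piece. Let $U=V(T)\cap W$. Regarding links as edges, $F\cup J$ is a tree on $U\cup V(F)$, which we call the *core* of $T$.

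On each strand, $J$ forms at most two intervals. Indeed, a maximal interval containing neither the first nor the last link covers all of $U$, because $T$ is connected. The set $U$ is determined by $F$ and $J$ unless it is a single node. We can therefore enumerate $n^{O(k^2)}$ candidate cores of this form. Discard a candidate if one of its links is neither an edge nor spanned by a piece.

Fix a core, and regard the pieces that it meets as fixed. It is completed to a tree by choosing one connection for each link in $J$ and attaching further nodes of the other pieces, without creating another connection between nodes of $U$. We model these choices with binary variables.

For each node $a$ of a piece that is not fixed, let $z_a$ indicate whether $a$ is selected. We require

$$\sum_{a\in V_i}z_a=1-|V_i\cap(U\cup V(F))|\qquad\forall i\in K,\tag{7}$$

where the sum is over these nodes.

For a one-node piece $\{a\}$, use a variable $h_{ua}$ of cost $c_{ua}$ for each neighbour $u\in U$. If the piece spans a link $uv\in J$, also use a variable $g_a$ of cost $c_{ua}+c_{av}$. For a link $uv\in J$ that is an edge and is not spanned by a two-node piece, use a variable $g_{uv}$ of cost $c_{uv}$. Omitting undefined variables, impose

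$$g_a+\sum_u h_{ua}-z_a=0,\qquad -g_{uv}-\sum_{a\text{ spans }uv}g_a=-1.\tag{8}$$

The first equation is for each one-node piece that is not fixed. The second is for each link in $J$ that is not spanned by a two-node piece.

A two-node piece $Q=\{a,b\}$ that is not fixed has $O(n^2)$ *configurations*, defined as follows. If $Q$ spans a link $uv\in J$, they are the trees in $G[Q\cup\{u,v\}]$ that contain $u$ and $v$. By (iii), no other piece can provide this connection. Otherwise they are the sets of edges incident with $Q$ that form a forest in $G[Q\cup U]$ with exactly one node of $U$ in each component. The empty set is included.

Let $f(z_a,z_b)$ be the least cost of a configuration that covers exactly the indicated nodes of $Q$. If there is none, use a penalty greater than $2\sum_e|c_e|$. Write $f$ as an affine function plus $\delta(1-z_a)(1-z_b)$, and add a binary variable $t$ of cost $\delta$. If $\delta\le0$, impose $z_a+t\le1$ and $z_b+t\le1$. If $\delta>0$, impose $z_a+z_b+t\ge1$. Minimizing over $t$ reproduces $f$.

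Apart from its bounds, every variable occurs in at most two constraints, with coefficients $\pm1$. Such an integer program is a general matching problem and is solvable in polynomial time [8]. Every solution without a penalty gives a generalized spanning tree, and every generalized spanning tree meeting $W$ is represented for its own core. This proves (a).

For (b), suppose that $G$ has no $\mathsf S_k$ minor, so that the construction above applies. Two-node pieces without a neighbour in $U$ are unused. Call any other two-node piece that is not fixed *optional* if it has a configuration covering neither of its nodes.

The links of the core can be realized by connections that avoid all optional pieces. This gives a connected set adjacent to all of them, so there are fewer than $k$ optional pieces. Enumerate their configurations, in $n^{O(k)}$ ways, and adjust the right-hand sides of (7).

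Every configuration $\sigma$ of a remaining two-node piece omits at most one node of that piece. Use variables $\lambda_\sigma$ that sum to 1 for each piece, and substitute

$$z_a=1-\sum_{\sigma\text{ omits }a}\lambda_\sigma$$

into (7). In the system formed by (7), (8) and these sum constraints, every column has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. The matrix is totally unimodular. With all variables in $[0,1]$, the system describes an integral polytope, which maps affinely onto the convex hull of the corresponding trees.

Thus $P(G)$ is the convex hull of $n^{O(k^2)}$ polytopes, each with a formulation of polynomial size. Balas' formulation for the convex hull of a union of polytopes [3] completes the proof. $\square$

In part (a), the clusters enter the procedure only through (7), which may be replaced by arbitrary lower and upper bounds on the number of nodes chosen from each cluster. The same four families therefore also separate the polynomial from the NP-hard cases for Graph Motif, and for the variant that asks for at least one node from each cluster. For the latter, hardness follows by giving all edges cost 1 and asking for a tree of cost $m-1$.
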